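# Liquidation above a Limit Price: the Critical Cost Exponent and a Log-Cubed Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an order that may trade only while the unaffected price is at least $\ell$, and that must be completed at time $T$ if the price is then at least $\ell$. Execution costs are a power $\hat p>1$ of the trading speed, volume is bounded above and away from zero, and permanent impact is small. Aksu, Popier and Sezer solved a version of this problem in which trading cannot restart during a final window of length $\delta>0$. We determine when the window can be removed, for a class of nondegenerate diffusions that contains the Bachelier model and the Heston model under the Feller condition.

For $\hat p<2$ the problem without a window has finite value, and a singular BSDE with a degenerate driver gives its optimal control. For $\hat p\ge2$ every strategy of finite cost has sold everything by the time the price first falls below $\ell$. If the price starts below $\ell$, the value is of order $\delta^{2-\hat p}$ for $\hat p>2$. For quadratic costs and unit volume it is asymptotic to $f(T)\log^3(1/\delta)/(72\pi)$, where $f$ is the density of the first passage time to $\ell$. The constant $72\pi$ is the same throughout the class. For almost every $T$, finiteness for $\hat p<2$ requires only a condition on occupation times, and holds for non-Markovian and discontinuous prices as well.

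## 1 Introduction

A seller who attaches a limit price $\ell$ to an execution order has two things in mind. Nothing should be sold below $\ell$, and nothing should be left at the terminal time $T$ if the market closes above $\ell$. The two requirements conflict when the price returns to $\ell$ shortly before $T$, since the remaining position must then be sold very quickly. This paper asks whether they can be met at finite expected cost.

The question comes from the work [2] of Aksu, Popier and Sezer, who introduce price-dependent trading restrictions into the Almgren–Chriss framework [3]. Their third example is the order above with one change: once the price has been below $\ell$ during a final window $[T-\delta,T]$, trading ends and the obligation lapses. They motivate the window by the assertion, made without proof in [2, subsection 2.1], that the cost would otherwise be infinite. We show that this depends on the exponent $\hat p$ of the execution cost, and that the standard quadratic model is exactly critical.

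The value of a liquidation problem is usually described by a backward stochastic differential equation (BSDE) or a partial differential equation (PDE) with a singular terminal value [5, 10, 12, 16]; see [1] for a recent multidimensional theory. These works assume that trading is always possible near $T$, and [2, Assumption 2] plays the same role. For our order the market is closed near $T$ with positive probability, and it opens and closes infinitely often after each visit to $\ell$.

Three other works are close to ours. Jaimungal and Kinzebulatov [11] end the execution at the first visit to the limit price, so there are no restarts. Neuman and Schied [15] allow trading only at a reflecting barrier, with a bounded terminal penalty. Sezer, Kruse and Popier [17] study terminal values that depend on an exit time $\tau$, and use the integrability of $(T-\tau)^{1-\hat p}\mathbf 1_{\{\tau<T\}}$ for $\hat p<2$. That computation suggests our threshold when the market opens only once. The difficulty here is to control the reopenings on all time scales together.

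Section 2 defines the problem. Volume is bounded between two positive constants, and permanent impact satisfies the smallness condition of [2]. Our main assumption on the price is *persistence*: once at or above $\ell$, the price is unlikely to spend only a tiny fraction of the following period there. We verify it for continuous martingales with volatility bounded above and away from zero, for the Heston model, and for a class of Lévy processes.

Section 3 treats $T$ as a variable. After integration over $T$, the cost of an explicit strategy satisfies a renewal inequality that needs no information on passage times. It follows that for $\hat p<2$ and any persistent price, the order has finite cost for almost every $T$ (Theorem 3.1).

Section 4 considers persistent nondegenerate diffusions, where we obtain a dichotomy for every $T$. For $\hat p<2$ we solve the singular BSDE and the control problem with $\delta=0$ (Theorem 4.1). For $\hat p\ge2$ the cost is infinite if the price starts at or below $\ell$. If it starts above $\ell$, the cost is finite, but the whole position must be sold before the price first falls below $\ell$ (Theorem 4.2). The limit price then acts as a stop-loss level.

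Section 5 finds the rate of divergence when the price starts below $\ell$, under a quantitative form of persistence and for continuous Markovian volume (Theorem 5.1). For $\hat p=2$ and unit volume,
$$
V^\delta(T)\sim \frac{f(T)}{72\pi}\,\log^3\frac1\delta ,
$$
where $f$ is the density of the first passage time to $\ell$. A single opening would suggest only one logarithm. The cube arises from a nonlinear boundary layer at the limit price. The proof combines a blow-up argument with barriers obtained by bending a one-dimensional profile, a device from free boundary theory [6]. Logarithmic corrections at a critical exponent are classical for absorption on the whole space [9], and a source term on a half-line is studied in [7]. We are not aware of an earlier result of this type for absorption on a half-space. Section 6 lists the remaining questions.

## 2 Definitions

### 2.1 The order

We work on a filtered probability space satisfying the usual conditions. Fix $\hat p>1$ and let $p=\hat p/(\hat p-1)$. The unaffected price $\bar S$ is adapted and càdlàg on $[0,\infty)$. Put
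$$
I_t=\mathbf 1_{\{\bar S_t\ge\ell\}},\qquad A_t=\int_0^tI_s\,ds,\qquad
\tau_+=\inf\{t\ge0:\bar S_t\ge\ell\},\qquad \tau_-=\inf\{t\ge0:\bar S_t<\ell\}.
$$
The volume $\mathrm{Vol}$ is progressively measurable, and $K\ge0$ measures permanent impact. The following is in force throughout.

**Assumption 1.** $0<\underline v\le \mathrm{Vol}\le\overline v$ for two constants, and $K(\overline vT)^{\hat p-1}<1$.

The last inequality is the second alternative of [2, Assumption 1].

By homogeneity we take the initial position to be one. A *strategy* is an adapted, absolutely continuous process $Q$ with $Q_0=1$, $Q'=0$ a.e. on $\{I=0\}$ and $\mathbb E\,\mathcal C_T(Q)<\infty$, where
$$
\mathcal C_t(Q)=\int_0^t\frac{|Q'_s|^{\hat p}}{\mathrm{Vol}_s^{\hat p-1}}\,ds .
$$
Its cost is the functional $J(Q)=\mathbb E[\mathcal C_T(Q)-K|Q_T|^{\hat p}]$, which is derived in [2] for a martingale price.

**Definition 2.1.** The set $\mathcal A^0(T)$ consists of the strategies with $Q_T=0$ on $\mathbf S_0=\{\bar S_T\ge\ell\}$. For $0<\delta\le T$ let $\sigma_\delta=\inf\{t\ge T-\delta:\bar S_t<\ell\}$. The set $\mathcal A^\delta(T)$ consists of the strategies that are constant after $\sigma_\delta$ and have $Q_T=0$ on $\mathbf S_\delta=\{\sigma_\delta\ge T\}$. The value is
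$$
V^\delta(T)=\inf_{Q\in\mathcal A^\delta(T)}J(Q),\qquad \inf\emptyset=\infty .
$$

For $\delta>0$ this is the order $(I^{(3)},\mathbf S^{(3)})$ of [2]. The letters $c,C$ denote positive constants, independent of $\delta$, which may change from line to line.

Hölder's inequality gives
$$
|Q_t-Q_s|^{\hat p}\le\big(\overline v\,(A_t-A_s)\big)^{\hat p-1}\big(\mathcal C_t(Q)-\mathcal C_s(Q)\big),\qquad s\le t. \tag{1}
$$
With Assumption 1 this yields the pathwise bound
$$
\mathcal C_T(Q)-K|Q_T|^{\hat p}\ge c\,\mathcal C_T(Q)-C. \tag{2}
$$

**Lemma 1.** *Replacing $K$ by $0$ changes $V^\delta(T)$ by at most a constant independent of $\delta\ge0$.*

*Proof.* The value is nonincreasing in $K$. For the other direction let $Q\in\mathcal A^\delta(T)$. Passing to $|Q|$, assume $Q\ge0$. The running minimum $\underline Q$ belongs to $\mathcal A^\delta(T)$, and $\underline Q'=Q'\mathbf 1_{\{Q=\underline Q\}}$ a.e. The strategy $\tilde Q=1+Q-\underline Q$ satisfies $\tilde Q\ge Q$ and $\mathcal C_T(Q)=\mathcal C_T(\underline Q)+\mathcal C_T(\tilde Q)$. Applying (2) to $\tilde Q$ gives $J(Q)\ge\mathbb E\,\mathcal C_T(\underline Q)-C$. ∎

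### 2.2 Assumptions on the price

**Assumption 2 (persistence).** For each $H>0$ there is a nonincreasing function $\lambda$ with $\lambda(\infty)=0$ such that, for all stopping times $\sigma$, all $r\in(0,H]$ and all $\mu>0$,
$$
\mathbb E\big[e^{-\mu(A_{\sigma+r}-A_\sigma)}\,\big|\,\mathcal F_\sigma\big]\le\lambda(\mu r)\quad\text{on }\{\sigma<\infty,\ \bar S_\sigma\ge\ell\}.
$$
Persistence holds *with exponent* $\beta>0$ if one can take $\lambda(\theta)=C_H\theta^{-\beta}$.

**Proposition 2.1.** *Persistence holds with exponent $1/2$, uniformly in the initial state, in the following cases.*

1. *$\bar S$ is a continuous martingale with $d\langle\bar S\rangle_t=\nu_t\,dt$, where $\nu$ lies between two positive constants.*
2. *$\bar S$ follows the Heston model $d\bar S=\sqrt\nu\,dW^{(1)}$, $d\nu=\alpha(\bar\nu-\nu)\,dt+\varsigma\sqrt\nu\,dW^{(2)}$, with $\alpha,\bar\nu,\varsigma>0$ and any constant correlation.*

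*It holds with exponent $\beta$ if $\bar S$ is a Lévy process in the given filtration with $\mathbb P(\bar S_t>\bar S_0)=\beta\in(0,1)$ for all $t>0$.*

*Proof.* Condition on $\mathcal F_\sigma$ and count time from $\sigma$. Let $Z_t=\bar S_{\sigma+t}-\bar S_\sigma$ and $B_t=\int_0^t\mathbf 1_{\{Z_s>0\}}ds$. On $\{\bar S_\sigma\ge\ell\}$ we have $B_t\le A_{\sigma+t}-A_\sigma$, so it suffices to bound $\mathbb Ee^{-\mu B_r}$. In the Lévy case $B_r/r$ has the $\mathrm{Beta}(\beta,1-\beta)$ law [8], and the claim follows.

In case 1 let $\nu_*$ be the upper bound of $\nu$. In case 2 let $\nu_*=\nu_0+\alpha\bar\nu r$. In both cases $\mathbb E\nu_\eta\le\nu_*$ for all stopping times $\eta\le r$. Adjoin an independent standard exponential variable, and let $\zeta$ be the time at which $\mu B$ reaches it. Then $\mathbb Ee^{-\mu B_r}=\mathbb P(\zeta>r)$. Set
$$
R=\sqrt{r\nu_*},\qquad\varepsilon=(\mu r)^{-1/2},\qquad\eta=\zeta\wedge r\wedge\inf\{t:|Z_t|=R\}.
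$$
Itô's formula gives
$$
\mathbb E(Z_\eta^+)^2=\mathbb E\int_0^\eta\nu\,dB\le\mathbb E\int_0^re^{-\mu B}\nu\,dB=\frac1\mu\mathbb E[\nu_\zeta;\zeta\le r]\le R^2\varepsilon^2 .
$$
Since $\mathbb EZ_\eta=0$, we get $\mathbb E|Z_\eta|\le2R\varepsilon$. Therefore
$$
\mathbb P(|Z_\eta|=R)\le2\varepsilon,\qquad \mathbb E\langle Z\rangle_\eta=\mathbb EZ_\eta^2\le2R^2\varepsilon .
$$
It remains to show that $\mathbb P(\eta=r)\le C\varepsilon$. In case 1 this follows from $\langle Z\rangle_r\ge cR^2$.

In case 2 let $N=\int\sqrt\nu\,dW^{(2)}$, so that $\langle N\rangle=\langle Z\rangle$. Integrating $\nu_t=\nu_0+\alpha\bar\nu t-\alpha\langle Z\rangle_t+\varsigma N_t$ over $[0,r]$ gives
$$
(1+\alpha H)\langle Z\rangle_r+\varsigma r\sup_{t\le r}|N_t|\ge R^2/2 .
$$
By the Markov and Doob inequalities, $\mathbb P(\eta=r)\le C\varepsilon(1+r/\nu_*)$. Finally, $r/\nu_*\le1/(\alpha\bar\nu)$. ∎

Sections 4 and 5 use a Markovian model.

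**Assumption 3 (diffusion).** The price is the first coordinate of a diffusion $X$ in $D=\mathbb R\times D'$, where $D'$ is a domain of $\mathbb R^{d-1}$ (or $D=\mathbb R$). The process $X$ solves a time-homogeneous SDE with smooth coefficients and does not leave $D$ in finite time. Its diffusion matrix is positive definite at each point. The filtration is that of the driving Brownian motion. Assumption 2 holds with the same $\lambda$ for all starting points.

By Proposition 2.1, the Bachelier model satisfies Assumption 3 with exponent $1/2$. So does the Heston model used in [2, Section 4], with $2\alpha\bar\nu>\varsigma^2$ and correlation in $(-1,1)$. Write $\mathcal L$ for the generator of $X$, and set
$$
D_-=\{x\in D:x_1<\ell\},\qquad\Gamma=\{x\in D:x_1=\ell\}.
$$

Call a solution of $\partial_tw=\mathcal Lw$ *caloric*. We use the following classical facts [13, 14, 18].

- **(F1)** The expectation of a bounded Borel function of the exit point of $(t-s,X_s)_{s\ge0}$ from a cylinder is caloric in the starting point. Locally bounded families of caloric functions have locally bounded derivatives of every order.
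- **(F2)** (Harnack's inequality.) Let $w\ge0$ be caloric in an open cylinder containing $(J_1\cup J_2)\times\{x\}$, where $J_1$ and $J_2$ are compact intervals and $\max J_1<\min J_2$. Then $\sup_{J_1}w(\cdot,x)\le C\inf_{J_2}w(\cdot,x)$, with $C$ independent of $w$. The inequality passes to increasing limits.
- **(F3)** The supremum of a nonnegative subsolution on a backward parabolic cylinder is at most a constant times its average on the cylinder of twice the radius. The constant is uniform over compact subsets of $D$.
- **(F4)** Let $r_n\to0$, $x_n\to x_*\in D$, and let $\Sigma\Sigma^{\mathsf T}$ be the diffusion matrix at $x_*$. Then $\Sigma^{-1}(X_{r_ns}-x_n)/\sqrt{r_n}$ converges in law to Brownian motion whenever its starting points converge.

Moreover, $\mathbb P_x(\bar S_t=\ell)=0$ for $t>0$, and $\tau_-=0$ a.s. for $x\in\Gamma$. For $x\in D_-$, the support theorem shows that $\tau_+$ charges every open interval of $(0,\infty)$.

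The next lemma is the Keller–Osserman estimate in control form.

**Lemma 2.** *Under Assumption 3, suppose that the ball $B(x,\varrho)$ lies in $\{x_1\ge\ell\}$ and in a fixed compact subset of $D$. Starting from $x$, one can liquidate by time $\varrho^2$, and no later than the exit from the ball, at expected cost at most $C\varrho^{2-2\hat p}$.*

*Proof.* Let $\phi_s=1-(|X_s-x|^2+s)/\varrho^2$, and let $\zeta$ be its first zero. By Itô's formula, the drift of $\phi^{2-2\hat p}$ on $[0,\zeta)$ is at most $C_1\varrho^{-2}\phi^{-2\hat p}$. Choose $\theta=(C_1+1)/\hat p$ and $Q_s=\exp(-\theta\varrho^{-2}\int_0^s\phi_r^{-2}dr)$. Then
$$
Q_s^{\hat p}\phi_s^{2-2\hat p}+\varrho^{-2}\int_0^sQ_r^{\hat p}\phi_r^{-2\hat p}dr
$$
is a nonnegative local supermartingale on $[0,\zeta)$ starting at $1$. It has a finite limit, so $Q_{\zeta-}=0$. Fatou's lemma gives $\mathbb E\int_0^\zeta|Q'|^{\hat p}ds\le\theta^{\hat p}\varrho^{2-2\hat p}$. ∎

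## 3 Averaging over the terminal time

In this section $K=0$ and $T$ varies. For $\theta>0$ consider
$$
Q^T_t=\exp\Big(-\theta\int_0^t\frac{I_s}{T-s}\,ds\Big). \tag{3}
$$
Whenever trading is allowed, this rule sells at $\theta$ times the constant speed that would close the remaining position at $T$.

**Theorem 3.1.** *Suppose Assumption 2 holds.*

1. *Let $\hat p<2$ and $H>0$. There is a $\theta$, depending only on $\hat p$ and $\lambda$, such that $\int_0^H\mathbb E\,\mathcal C_T(Q^T)\,dT<\infty$ and $Q^T\in\mathcal A^0(T)$ for a.e. $T\le H$. In particular, $V^0(T)<\infty$ for a.e. $T>0$.*
2. *Let $\hat p\ge2$ and $\mathbb P(T_1<\tau_+<T_2)>0$. Then $V^0$ has no integrable majorant on $(T_1,T_2)$.*

The proof rests on an estimate for $\delta>0$, which we also need in Section 5. Let $\gamma:(0,\infty)\to(0,\infty)$ be nonincreasing. For a starting time $\sigma$ and $T\ge\sigma+\delta$, put
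$$
R(\sigma,t,T)=\exp\Big(-\hat p\int_\sigma^tI_s\gamma(T-s)\,ds\Big),
$$
$$
F(\sigma,T)=\int_\sigma^{T-\delta}I_t\,\gamma(T-t)^{\hat p}R(\sigma,t,T)\,dt+\delta^{1-\hat p}I_{T-\delta}\,R(\sigma,T-\delta,T).
$$
Set $F(\sigma,T)=0$ for $T<\sigma+\delta$. Up to the factor $\underline v^{1-\hat p}$, this bounds the cost of using $Q'_t=-I_t\gamma(T-t)Q_t$ from $\sigma$ to $T-\delta$ and then selling linearly until $\sigma_\delta\wedge T$.

**Proposition 3.1.** *Suppose Assumption 2 holds, with exponent $\beta$ if $\hat p\ge2$. For $2\delta\le t\le H$ there is a choice of $\gamma$ such that*
$$
\int_0^t\mathbb E F(0,T)\,dT\le C\times\begin{cases}t^{2-\hat p},&\hat p<2,\\ \log^{1+1/\beta}(t/\delta),&\hat p=2,\\ \delta^{2-\hat p},&\hat p>2.\end{cases}
$$
*The constant depends only on $\hat p$ and $\lambda$. For $\hat p<2$ one can take $\gamma(s)=\theta/s$, with $\theta$ independent of $\delta$ and $t$.*

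*Proof.* Let $m(r)$ be the smallest constant such that
$$
\mathbb E\Big[\int_\sigma^{\sigma+r}F(\sigma,T)\,dT\,\Big|\,\mathcal F_\sigma\Big]\le m(r)\quad\text{on }\{\sigma<\infty\}
$$
for all stopping times $\sigma$. Since $\int I_t\gamma(T-t)R\,dt\le1$, we have $F\le\gamma(\delta)^{\hat p-1}+\delta^{1-\hat p}$. Hence $m$ is finite, and $m(2\delta)\le\delta\gamma(\delta)^{\hat p-1}+\delta^{2-\hat p}$.

We claim that, for $2\delta\le r\le H$,
$$
m(2r)\le m(r)+r\,\gamma(r/2)^{\hat p-1}+\lambda\big(r\gamma(2r)/2\big)\,m(2r). \tag{4}
$$
Given $\sigma$, let $\rho=\inf\{s\ge\sigma:\bar S_s\ge\ell\}$. Then $F(\sigma,T)=F(\rho,T)$, and $\bar S_\rho\ge\ell$ on $\{\rho<\infty\}$ by right-continuity. It therefore suffices to bound the conditional expectation of $\int_\rho^{\rho+2r}F(\rho,T)\,dT$.

The terminal times $T\le\rho+r$ contribute at most $m(r)$. For $T\in[\rho+r,\rho+2r]$, split the cost at $\rho'=\rho+r/2\le T-\delta$. On $[\rho,\rho']$ the time to $T$ lies between $r/2$ and $2r$, so
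$$
F(\rho,T)\le\gamma(r/2)^{\hat p-1}+e^{-\gamma(2r)(A_{\rho'}-A_\rho)}F(\rho',T).
$$
The exponential factor is $\mathcal F_{\rho'}$-measurable and does not depend on $T$. Integrate in $T$, condition on $\mathcal F_{\rho'}$, and then apply Assumption 2 at $\rho$. This proves (4).

We iterate (4) along $r_k=2^k\delta$ up to the first $N$ with $r_N\ge t$. Write $\lambda_k=\lambda(r_k\gamma(2r_k)/2)$.

For $\hat p<2$ take $\gamma(s)=\theta/s$, so that $\lambda_k=\lambda(\theta/4)$. Choose $\theta$ with $(1-\lambda(\theta/4))2^{2-\hat p}>1$. Then
$$
m(r_N)\le C\sum_{k=0}^{N-1}\big(1-\lambda(\theta/4)\big)^{k-N}r_k^{2-\hat p}\le Cr_N^{2-\hat p}.
$$

For $\hat p=2$ take $\gamma(s)=\theta/s$ with $\theta=\theta_0N^{1/\beta}$, where $\theta_0\ge1$ is so large that $\lambda_k\le1/(2N)$. Then $\prod_{k<N}(1-\lambda_k)\ge1/2$, and $m(r_N)\le CN\theta$.

For $\hat p>2$ take $\gamma(s)=\theta s^{-1}(s/\delta)^\varepsilon$ with $0<\varepsilon<(\hat p-2)/(\hat p-1)$. Then $\lambda_k\le C(\theta2^{k\varepsilon})^{-\beta}$, so $\sum_k\lambda_k\le1/2$ for a large fixed $\theta$. Also $\sum_kr_k\gamma(r_k/2)^{\hat p-1}\le C\delta^{2-\hat p}$. The bound follows. ∎

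For lower bounds we use the cost of a trader who knows the price path in advance:
$$
\pi_\delta(t)=\mathbb E\big[A_t^{1-\hat p};\ \bar S\ge\ell\text{ on }[t-\delta,t]\big],\qquad0\le\delta\le t .
$$
In the diffusion setting we write $\pi_\delta(t,x)$ to indicate the starting point.

*Proof of Theorem 3.1.* 1. Let $\delta\downarrow0$ in Proposition 3.1 and apply monotone convergence to the first term of $F$. This gives the integral bound. For each path, almost every $T$ with $I_T=1$ is a density point of $\{s:I_s=1\}$. At such a point the integral in (3) diverges, so $Q^T_T=0$. Fubini's theorem gives admissibility for a.e. $T$.

2. By (1), $V^0(T)\ge\overline v^{1-\hat p}\pi_0(T)$. Letting $\mu\to\infty$ in Assumption 2 shows that $A_{T_1}=0<A_{T_2}$ a.s. on $\{T_1<\tau_+<T_2\}$. Hence
$$
\int_{T_1}^{T_2}\pi_0(T)\,dT=\mathbb E\int_{A_{T_1}}^{A_{T_2}}a^{1-\hat p}\,da=\infty . \tag{5}
$$
∎

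## 4 BSDE Analysis

Assumption 3 holds from now on, and $T$ is fixed. In this section the volume need not be Markovian. The BSDE associated with the order is
$$
dY_t=(\hat p-1)I_t\mathrm{Vol}_t|Y_t|^p\,dt+d\mathcal M_t, \tag{6}
$$
where $\mathcal M$ is a martingale. Its terminal value for $\delta=0$ is
$$
\xi=\infty\cdot\mathbf 1_{\mathbf S_0}-K\mathbf 1_{\mathbf S_0^c}.
$$

We recall [2, Proposition 3.1] and its proof. Under Assumption 1, equation (6) has a unique bounded solution for each bounded terminal value that is at least $-K$. These solutions have a common constant lower bound. Since the driver is Lipschitz on bounded sets, they obey the usual comparison and stability results.

We also use the standard verification computation based on Young's inequality, as in [15, 16]. If $Y$ solves (6) and $Q$ is a strategy, the drift of
$$
U_t=\mathcal C_t(Q)+Y_t|Q_t|^{\hat p}
$$
equals
$$
I\Big(|Q'|^{\hat p}\mathrm{Vol}^{1-\hat p}+\hat p\,Y|Q|^{\hat p-1}\operatorname{sgn}(Q)\,Q'+(\hat p-1)\mathrm{Vol}\,|Y|^p|Q|^{\hat p}\Big)\ge0 .
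$$
It vanishes for
$$
Q_t=\exp\Big(-\int_0^tI_s\mathrm{Vol}_s|Y_s|^{p-1}\operatorname{sgn}(Y_s)\,ds\Big). \tag{7}
$$
If $Y$ is bounded, then $\sup_t|U_t|$ is integrable by (1). Hence
$$
Y_t|Q_t|^{\hat p}\le\mathbb E\big[\mathcal C_T(Q)-\mathcal C_t(Q)+Y_T|Q_T|^{\hat p}\,\big|\,\mathcal F_t\big], \tag{8}
$$
with equality for (7).

### 4.1 The case $\hat p<2$

**Theorem 4.1.** *Suppose Assumptions 1 and 3 hold and $\hat p<2$. For every starting point:*

1. *Equation (6) has a solution $Y$ on $[0,T)$ that is bounded below and satisfies $\lim_{t\to T}Y_t=\xi$ a.s. It is minimal among solutions that are bounded below and satisfy $\liminf_{t\to T}Y_t\ge\xi$.*
2. *$V^0(T)=Y_0<\infty$. The strategy $Q^*$ defined by (7) is optimal, and $\{Q^*_T=0\}=\mathbf S_0$ a.s.*
3. *$V^\delta(T)\to V^0(T)$ as $\delta\downarrow0$.*

*Proof.* We first remove the exceptional terminal times of Theorem 3.1. Choose $\theta$ for $H=3T$, and let $j(t,x)=\mathbb E_x\int_0^t|(Q^t_s)'|^{\hat p}ds$. Fix a ball about $x$ with closure in $D$. For $t\in(T/2,3T]$, let $\eta$ be the minimum of $t-T/2$ and the exit time from this ball, and put
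$$
w(t,y)=\mathbb E_y\,j(t-\eta,X_\eta).
$$
Up to time $\eta$ we have $6^{-\theta}\le Q^t\le1$ and $|(Q^t)'|\le2\theta/T$. The strong Markov property gives
$$
6^{-\theta\hat p}w\le j\le C+w .
$$
By Theorem 3.1, $w(t,x)<\infty$ for some $t\in(2T,3T)$. Since $w$ is an increasing limit of caloric functions, (F2) gives $w(T,x)<\infty$. Thus $j(T,x)<\infty$. By continuity of the price, $Q^T_T=0$ on $\{\bar S_T>\ell\}$ and $Q^T_T>0$ on $\{\bar S_T<\ell\}$. Hence $Q^T\in\mathcal A^0(T)$.

Let $Y^n$ solve (6) with terminal value $\xi\wedge n$. The sequence is increasing, and (8) gives
$$
Y^n_t(Q^T_t)^{\hat p}\le\mathbb E\big[\mathcal C_T(Q^T)-K(Q^T_T)^{\hat p}\,\big|\,\mathcal F_t\big]-\mathcal C_t(Q^T). \tag{9}
$$
Since $Q^T_t\ge(1-t/T)^\theta$, the limit $Y_t$ is integrable for $t<T$. For $t\le r<T$ we pass to the limit in
$$
Y^n_t=\mathbb E\Big[Y^n_r-(\hat p-1)\int_t^rI_s\mathrm{Vol}_s|Y^n_s|^p\,ds\,\Big|\,\mathcal F_t\Big],
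$$
using monotone convergence for the positive parts and bounded convergence for the negative parts. The common lower bound on $Y^n_t$ keeps the limiting integral integrable. So $Y$ has a continuous version that solves (6) on $[0,T)$.

From $Y\ge Y^n$ we get $\liminf_{t\to T}Y_t\ge\xi$. The right side of (9) tends a.s. to $-K(Q^T_T)^{\hat p}$, and $Q^T_T>0$ on $\mathbf S_0^c$. Thus $\limsup_{t\to T}Y_t\le-K$ on that set, which proves $Y_t\to\xi$.

Now let $\tilde Y$ be any solution that is bounded below and has $\liminf\tilde Y_t\ge\xi$. Define $Q$ from $\tilde Y$ by (7). Then $Q$ is bounded, positive on $[0,T)$, and has a limit at $T$. The corresponding $U$ is a local martingale bounded below, so it has a finite limit. This forces $Q_T=0$ on $\mathbf S_0$. Fatou's lemma shows that $Q\in\mathcal A^0(T)$ and, together with (8), that
$$
\tilde Y_tQ_t^{\hat p}\ge\mathbb E\big[\mathcal C_T(Q)-\mathcal C_t(Q)-KQ_T^{\hat p}\,\big|\,\mathcal F_t\big]\ge Y^n_tQ_t^{\hat p}.
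$$
This proves minimality.

Taking $\tilde Y=Y$ and $t=0$ gives $J(Q^*)\le Y_0$. On the other hand, (8) gives $Y^n_0\le V^0(T)$. So $Q^*$ is optimal. On $\mathbf S_0^c$ the process $I$ vanishes near $T$, and therefore $Q^*_T>0$.

Finally, $Q^*$ stopped at $\sigma_\delta$ belongs to $\mathcal A^\delta(T)$. Dominated convergence gives $\limsup_{\delta\to0}V^\delta(T)\le V^0(T)$. By (8), $V^\delta(T)$ is at least the initial value of (6) with terminal value $n\mathbf 1_{\mathbf S_\delta}-K\mathbf 1_{\mathbf S_\delta^c}$. This terminal value tends a.s. to $\xi\wedge n$. Stability gives $\liminf_{\delta\to0}V^\delta(T)\ge Y^n_0$ for every $n$. ∎

The estimate $\hat p\approx1.6$ obtained in [4] for equities falls in this regime.

### 4.2 The case $\hat p\ge2$

**Theorem 4.2.** *Suppose Assumptions 1 and 3 hold and $\hat p\ge2$. Every $Q\in\mathcal A^0(T)$ satisfies $Q_{\tau_-\wedge T}=0$ a.s. More generally, if $0\le\delta_n\to0$, $Q^n\in\mathcal A^{\delta_n}(T)$ and $\sup_nJ(Q^n)<\infty$, then $Q^n_{\tau_-\wedge T}\to0$ in probability. Furthermore:*

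1. *If $\bar S_0\le\ell$, then $V^0(T)=\infty$ and $V^\delta(T)\to\infty$ as $\delta\downarrow0$.*
2. *If $\bar S_0>\ell$, then $\sup_{0\le\delta\le T/2}V^\delta(T)<\infty$.*

*Proof.* For $x\in D_-$ we have $\pi_0(t,x)=\mathbb E_x[\pi_0(t-\tau_+,X_{\tau_+});\tau_+\le t]$. This is an increasing limit of caloric functions on $(0,\infty)\times D_-$. By (F2) and (5),
$$
\pi_0(t,x)\ge c\int_{t/4}^{t/2}\pi_0(s,x)\,ds=\infty,\qquad t>0,\ x\in D_- .
$$
Also $\pi_\delta\uparrow\pi_0$ as $\delta\downarrow0$.

By (2), $\mathbb E\,\mathcal C_T(Q^n)$ is bounded. For fixed $t<T$ and large $n$, (1) and the Markov property give
$$
\mathbb E\big[|Q^n_t|^{\hat p}\,\pi_{\delta_n}(T-t,X_t)\big]\le C,
$$
with the convention $0\cdot\infty=0$. Hence $Q^n_t\to0$ in probability on $\{\bar S_t<\ell\}$.

Given $\varepsilon>0$, choose measurably on $\{\tau_-<T\}$ a rational time $t_\varepsilon\in(\tau_-,(\tau_-+\varepsilon)\wedge T)$ at which $\bar S<\ell$. Since $t_\varepsilon$ takes countably many values, $Q^n_{t_\varepsilon}\to0$ in probability on this event. By (1),
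$$
\mathbb E\big[|Q^n_{t_\varepsilon}-Q^n_{\tau_-}|^{\hat p};\tau_-<T\big]\le C\varepsilon^{\hat p-1}.
$$
Thus $Q^n_{\tau_-}\to0$ in probability on $\{\tau_-<T\}$. On the complement, $Q^n_T=0$ by admissibility. A constant sequence gives the assertion for $\delta=0$.

If $\bar S_0\le\ell$, then $\tau_-=0$ and $Q^n_{\tau_-}=1$, so no sequence of bounded cost exists. If $\bar S_0>\ell$, apply Lemma 2 with a small $\varrho$. ∎

## 5 PDE Analysis

In this section $\mathrm{Vol}_t=\mathrm{Vol}(t,X_t)$ for a continuous function $\mathrm{Vol}:[0,T]\times D\to[\underline v,\overline v]$. Our goal is the following result.

**Theorem 5.1.** *Suppose Assumptions 1 and 3 hold, with persistence exponent $1/2$ and volume as above. Let $X_0=x\in D_-$.*

1. *If $\hat p=2$, then*
$$
\lim_{\delta\downarrow0}\frac{V^\delta(T)}{\log^3(1/\delta)}=\frac1{72\pi}\,\frac{d}{dt}\bigg|_{t=T}\mathbb E_x\Big[\frac{\mathbf 1_{\{\tau_+\le t\}}}{\mathrm{Vol}(T,X_{\tau_+})}\Big]\in(0,\infty).
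$$
2. *If $\hat p>2$, then $c\,\delta^{2-\hat p}\le V^\delta(T)\le C\delta^{2-\hat p}$ for small $\delta$.*

The following formal calculation, for a standard Brownian price and unit volume, guides the proof. Let $y(t)$ be the value at the limit price with time $t$ remaining, and let $M(t)=\int_0^ty$. Below $\ell$ the value is close to $M(t)$ times the passage time density, so its slope at $\ell$ has size $M/\sqrt{2\pi t^3}$. Just above $\ell$ it nearly solves $\frac12u''=u^2$, whose decaying solutions satisfy $(u')^2=\frac43u^3$. Matching the slopes gives $tM'=c_*M^{2/3}$, and hence $M\approx\kappa\log^3(t/\delta)$, where
$$
c_*=\Big(\frac3{8\pi}\Big)^{1/3},\qquad\kappa=\Big(\frac{c_*}3\Big)^3=\frac1{72\pi}.
$$
The proof of part 2 is given in subsection 5.1, and that of part 1 at the end of subsection 5.3.

### 5.1 Reduction to a PDE and a priori bounds

By Lemma 1 we may take $K=0$. Set $H=3T$ and $a(t,x)=\mathrm{Vol}((T-t)^+,x)$. Define
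$$
\underline g(x)=(\overline v\delta)^{1-\hat p}\,\mathbb P_x(\bar S\ge\ell\text{ on }[0,\delta]),\qquad\overline g(x)=(\underline v\delta)^{1-\hat p}\,\mathbf 1_{\{x_1\ge\ell\}}.
$$
Consider the problem of minimizing $\mathbb E[\mathcal C_{T-\delta}(Q)+g(X_{T-\delta})|Q_{T-\delta}|^{\hat p}]$. By (1), its value for $g=\underline g$ is at most $V^\delta(T)$. By linear selling in the final window, its value for $g=\overline g$ is at least $V^\delta(T)$. It suffices to treat these two problems, and $g$ denotes either function below.

By (8), the value is $u^\delta(T,x)$, where $u^\delta$ is the bounded nonnegative solution of
$$
u^\delta(t,x)=\mathbb E_x\Big[g(X_{t-\delta})-(\hat p-1)\int_0^{t-\delta}I_s\,a(t-s,X_s)\,u^\delta(t-s,X_s)^p\,ds\Big],\qquad t\ge\delta .
$$
Here $t$ is the time remaining. By interior regularity for linear equations with bounded right side, $u^\delta$ belongs to $W^{1,2}_{q,\mathrm{loc}}$ on $\{t>\delta\}$ for all $q<\infty$, and
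$$
\partial_tu^\delta=\mathcal Lu^\delta-(\hat p-1)\,a\,\mathbf 1_{\{x_1\ge\ell\}}(u^\delta)^p\quad\text{a.e.} \tag{10}
$$

Extend $u^\delta$ by zero to $t<\delta$, and put
$$
M^\delta(t,x)=\int_0^tu^\delta(s,x)\,ds .
$$
Since $g=0$ on $D_-$, stopping at $\tau_+$ gives
$$
u^\delta(t,x)=\mathbb E_x\big[u^\delta(t-\tau_+,X_{\tau_+});\tau_+\le t\big],\qquad t>0,\ x\in D_- . \tag{11}
$$
The same identity holds for $M^\delta$. Both functions are therefore caloric on $(0,\infty)\times D_-$.

We have $\overline v^{1-\hat p}\pi_\delta(t,x)\le u^\delta(t,x)\le\underline v^{1-\hat p}\,\mathbb E_xF(0,t)$ for every $\gamma$. The upper bound comes from the strategy of Section 3. For the lower bound, restrict the expectation to $\{\bar S\ge\ell\text{ on }[t-\delta,t]\}$, continue $Q$ linearly to zero on that interval, and use Hölder's inequality.

Proposition 3.1 now gives, for all $x\in D$ and $2\delta\le t\le H$,
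$$
M^\delta(t,x)\le C\log^3(t/\delta)\quad(\hat p=2),\qquad M^\delta(t,x)\le C\delta^{2-\hat p}\quad(\hat p>2). \tag{12}
$$
Let $\mathcal K\subset\Gamma$ be compact. By (F4), $\mathbb P_x(\bar S\ge\ell\text{ on }[t/2,t])\ge c$ for $x\in\mathcal K$ and small $t$. Hence there is a $t_0>0$ such that
$$
u^\delta(t,x)\ge c\,t^{1-\hat p},\qquad x\in\mathcal K,\quad2\delta\le t\le t_0 . \tag{13}
$$

*Proof of Theorem 5.1, part 2.* By (F2),
$$
c\int_{T/4}^{T/2}u^\delta(t,x)\,dt\le u^\delta(T,x)\le CM^\delta(3T,x).
$$
The upper bound follows from (12). For the lower bound, choose $\mathcal K$ so that $E=\{T/4\le\tau_+\le T/3,\ X_{\tau_+}\in\mathcal K\}$ has positive probability. For small $\delta$, (11) and (13) bound the integral below by
$$
\mathbb E_x\Big[\mathbf 1_E\int_{2\delta}^{3\delta}u^\delta(s,X_{\tau_+})\,ds\Big]\ge c\,\delta^{2-\hat p}.\qquad∎
$$

For the rest of the section $\hat p=2$. We first show that, near $\Gamma$, $tu^\delta$ is of smaller order than the bound (12).

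**Lemma 3.** *Let $\mathcal K\subset\Gamma$ be compact and $\varepsilon>0$. There are $\eta>0$ and $C_\varepsilon$ such that*
$$
t\,u^\delta(t,x)\le\varepsilon\log^3(t/\delta)+C_\varepsilon\qquad\text{if }4\delta\le t\le H\text{ and }\operatorname{dist}(x,\mathcal K)\le\eta\sqrt t .
$$

*Proof.* Take $y\in\mathcal K$ with $|x-y|\le\eta\sqrt t$. Fix $r\le1/4$ so small that the closed $2r\sqrt H$-neighbourhood of $\mathcal K$ lies in $D$, and let $\eta<r$. By (F3) and (12), $u^\delta\le Ct^{-1}\log^3(t/\delta)$ on the cylinder $[t-r^2t,t]\times\bar B(y,r\sqrt t)$. By Lemma 2, $u^\delta\le C/(\eta^2t)$ on the part of this cylinder where $x_1=\ell+\eta\sqrt t$.

Apply (F4) on the time scale $\eta^2t$. It shows that $(t-s,X_s)$ reaches this part before leaving the cylinder with probability tending to one as $\eta\to0$, uniformly in $t,x,y$. Since $u^\delta(t-s,X_s)$ is a bounded submartingale, optional stopping proves the lemma. ∎

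### 5.2 The boundary layer at the limit price

A *zoom* is a sequence $(\delta_n,t_n,x_n)$ with
$$
t_n\to0,\qquad t_n/\delta_n\to\infty,\qquad x_n\in\Gamma,\qquad x_n\to x_*\in\Gamma .
$$
Given a zoom, let $\Sigma$ be the lower triangular Cholesky factor of the diffusion matrix at $x_*$, and let $a_*=a(0,x_*)$. Define
$$
u_n(t,z)=a_*t_n\,u^{\delta_n}\big(t_nt,\ x_n+\sqrt{t_n}\,\Sigma z\big).
$$
Because $\Sigma$ is lower triangular, the trading region becomes $\{z_1\ge0\}$. Equation (10) becomes
$$
\partial_tu_n=\mathcal L_nu_n-a_n\mathbf 1_{\{z_1\ge0\}}u_n^2 . \tag{14}
$$
Here $a_n\to1$ locally uniformly, and the coefficients of $\mathcal L_n$ converge locally smoothly to those of $\frac12\Delta$. In particular, the interior estimates of (F1) are uniform in $n$.

By Lemma 2, the $u_n$ are uniformly bounded on compact subsets of $\{t>0,z_1>0\}$. Note also that
$$
\int_0^tu_n(s,z)\,ds=a_*M^{\delta_n}\big(t_nt,\ x_n+\sqrt{t_n}\,\Sigma z\big).
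$$

Let $Z^n$ be the rescaled diffusion and $\tau_n$ its hitting time of $\{z_1=0\}$. The Brownian passage time density, extended by zero to $z_1\ge0$, is
$$
h(t,z)=\frac{z_1^-}{\sqrt{2\pi t^3}}\,e^{-z_1^2/2t}.
$$

**Lemma 4.** *Let $\varphi_n\ge0$ be bounded Borel functions of $t\in[0,2]$ and of $z$ in the rescaled copy of $\Gamma$. Suppose that $\sup_{n,z}\int_0^2\varphi_n(s,z)\,ds<\infty$, and that for each $t\in(0,2]$, $\int_0^t\varphi_n(s,z)\,ds\to1$ locally uniformly in $z$. Then*
$$
w_n(t,z)=\mathbb E_z\big[\varphi_n(t-\tau_n,Z^n_{\tau_n});\tau_n\le t\big]\longrightarrow h(t,z)
$$
*locally uniformly on $(0,2)\times\{z_1<0\}$.*

*Proof.* The functions
$$
\int_0^tw_n(s,z)\,ds=\mathbb E_z\Big[\int_0^{t-\tau_n}\varphi_n(s,Z^n_{\tau_n})\,ds;\ \tau_n\le t\Big]
$$
are uniformly bounded and caloric for $\mathcal L_n$. By (F4), $\tau_n$ converges in law to the Brownian passage time, and $\sup_{s\le2}|Z^n_s|$ is tight. So these functions converge pointwise to $\int_0^th(s,z)\,ds$. By (F1), their time derivatives converge locally uniformly. ∎

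The next lemma makes the matching of slopes rigorous.

**Lemma 5.** *Consider a zoom and numbers $N_n\to\infty$.*

1. *If $u_n/N_n\le h+o(1)$ uniformly near $(1,0)$, then $\limsup u_n(1,0)/N_n^{2/3}\le c_*$.*
2. *If $u_n/N_n\ge h-o(1)$ locally uniformly on $(0,2)\times\{z_1<0\}$, then $\liminf u_n(1,0)/N_n^{2/3}\ge c_*$.*

*Proof.* For $B,k>0$ let $y_0=(6/(kB))^{1/3}$ and
$$
\Phi(y)=\frac3{k(y+y_0)^2}\quad(y\ge0),\qquad\Phi(y)=\Phi(0)-By\quad(y<0).
$$
This function is positive, decreasing and $C^{1,1}$. It satisfies
$$
\tfrac12\Phi''=k\mathbf 1_{\{y>0\}}\Phi^2\ \text{ a.e.},\qquad\Phi(0)=\Big(\frac{3B^2}{4k}\Big)^{1/3}.
$$
Put $b_0=1/\sqrt{2\pi}$. Then $(3b_0^2/4)^{1/3}=c_*$, and $h=(b_0+o(1))z_1^-$ as $(t,z)\to(1,0)$.

With $\Lambda=d+2$, define
$$
y_\pm(t,z)=z_1\pm\big(\Lambda z_1^2-|z|^2-(1-t)\big).
$$
Then $(\partial_t-\frac12\Delta)y_\pm=\mp1$. We work in the cylinder $P=\{1-r^2<t\le1,\ |z|<r\}$ with $r<1/\Lambda$. In $P$,
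$$
\{y_+>0\}\subset\{z_1>0\}\subset\{y_->0\}. \tag{15}
$$
On its parabolic boundary $\partial P$ we have $|z|^2+1-t\ge r^2$.

Let $G^\pm_n$ be the diffusion matrix of $\mathcal L_n$, evaluated as a quadratic form at $\nabla y_\pm$. Then $G_n^\pm=1+O(r)+o(1)$ in $P$, and a.e.
$$
(\partial_t-\mathcal L_n)\Phi(y_\pm)=\Phi'(y_\pm)(\partial_t-\mathcal L_n)y_\pm-kG_n^\pm\mathbf 1_{\{y_\pm>0\}}\Phi(y_\pm)^2. \tag{16}
$$
Fix $\varepsilon\in(0,1)$. Choose $r$ so small that, on $\bar P$ and for large $n$, we have $(1-\varepsilon)G_n^+\le a_n\le(1+\varepsilon)G_n^-$ and
$$
h\le(1+\varepsilon)(1-\Lambda r)b_0z_1^-,\qquad(1-\varepsilon)(1+\Lambda r)b_0z_1^-\le(1-\varepsilon/2)h. \tag{17}
$$

*Part 1.* Take $B=(1+\varepsilon)b_0N_n$ and $k=1-\varepsilon$. By (15) and (16), for large $n$ the function $w=\Phi(y_+)+C_0$ is a supersolution of (14) in $P$, for every $C_0\ge0$.

On $\partial P\cap\{z_1\le0\}$, (17) gives $-(1+\varepsilon)b_0y_+\ge h+b_0r^2$. By continuity there is an $\eta>0$ such that $-(1+\varepsilon)b_0y_+\ge h+b_0r^2/2$ on $\partial P\cap\{z_1\le\eta\}$. Since $\Phi(y)\ge-By$, the hypothesis gives $w\ge u_n$ there for large $n$. On $\partial P\cap\{z_1\ge\eta\}$ the $u_n$ are uniformly bounded, and we take $C_0$ to be such a bound.

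The comparison principle for strong solutions yields $u_n(1,0)\le\Phi(0)+C_0$. Divide by $N_n^{2/3}$, let $n\to\infty$, and then let $\varepsilon\to0$.

*Part 2.* Take $B=(1-\varepsilon)b_0N_n$, $k=1+\varepsilon$ and $w=\Phi(y_-)-12/r^4$. By (15) and (16), for large $n$,
$$
(\partial_t-\mathcal L_n)w\le-a_n\mathbf 1_{\{z_1\ge0\}}(w^+)^2\quad\text{a.e. in }P.
$$
For a small $\eta>0$ we have $y_-\ge r^2/2$ on $\partial P\cap\{z_1\ge-\eta\}$. There $w\le0\le u_n$. On $\partial P\cap\{z_1\le-\eta\}$, (17) gives
$$
w/N_n\le\Phi(0)/N_n+(1-\varepsilon/2)h .
$$
On this set $h$ is bounded away from zero, while $\Phi(0)/N_n\to0$. Hence $w\le u_n$ on all of $\partial P$ for large $n$. Comparison gives $u_n(1,0)\ge\Phi(0)-12/r^4$, and we conclude as in part 1. ∎

### 5.3 The integrated value at the limit price

**Proposition 5.1.** *For every $y\in\Gamma$ and $t\in(0,H]$,*
$$
\lim_{\delta\downarrow0}\frac{a(0,y)\,M^\delta(t,y)}{\log^3(1/\delta)}=\kappa .
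$$

*Proof. Upper bound.* For a zoom write $L_n=\log(t_n/\delta_n)$. Define
$$
\bar\kappa=\sup_{\text{zooms}}\ \limsup_n\frac{a_*M^{\delta_n}(t_n,x_n)}{L_n^3},
$$
which is finite by (12).

Fix a zoom and $\kappa'>\bar\kappa$. Put $N_n=\kappa'L_n^3$ and $\Psi_n(t,z)=N_n^{-1}\int_0^tu_n(s,z)\,ds$ for $z_1=0$. These functions have three properties.

- By (12), $\Psi_n(2,z)$ is bounded uniformly in $n$ and $z$.
- On each bounded set of $z$, $\Psi_n(2,z)\le1$ for large $n$. Indeed, $(\delta_n,2t_n,x_n+\sqrt{t_n}\Sigma z_n)$ is a zoom for every bounded sequence $z_n$ in $\{z_1=0\}$.
- By Lemma 3, $\Psi_n(2,z)-\Psi_n(t,z)\to0$ locally uniformly in $z$, for each $t\in(0,2]$.

Lemma 4 therefore applies to
$$
\varphi_n(t,z)=\frac{u_n(t,z)}{N_n}+n\mathbf 1_{\{t\le1/n\}}\big(1-\Psi_n(2,z)\big)^+ .
$$
Together with (11), it gives $u_n/N_n\le h+o(1)$ locally uniformly on $(0,2)\times\{z_1<0\}$. Lemma 3 covers a thin slab around $\{z_1=0\}$, and Lemma 2 covers the region beyond it. So the hypothesis of Lemma 5, part 1, holds. Letting $\kappa'\downarrow\bar\kappa$, we obtain
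$$
\limsup_nu_n(1,0)/L_n^2\le c_*\bar\kappa^{2/3}.
$$

This holds for every zoom. Hence for each compact $\mathcal K\subset\Gamma$ and $\varepsilon>0$ there are $R\ge2$ and $t_1>0$ such that
$$
a(0,x)\,s\,u^\delta(s,x)\le(c_*\bar\kappa^{2/3}+\varepsilon)\log^2(s/\delta),\qquad x\in\mathcal K,\quad R\delta\le s\le t_1 . \tag{18}
$$
Integrate (18) against $ds/s$, and bound $M^\delta(R\delta,x)$ by (12). The definition of $\bar\kappa$ then gives $\bar\kappa\le c_*\bar\kappa^{2/3}/3$. That is, $\bar\kappa\le\kappa$.

Now fix $t$ and $y$. Since $c_*\kappa^{2/3}=3\kappa$, (18) shows that the times $s\le t_1$ contribute at most $(\kappa+\varepsilon+o(1))\log^3(1/\delta)$ to $a(0,y)M^\delta(t,y)$. By Lemma 3, the times in $[t_1,H]$ contribute $o(\log^3(1/\delta))$. This proves the upper bound.

*Lower bound.* Choose $\varrho>0$ with $\bar B(y,2\varrho)\subset D$. For $s\le\varrho^4$ define
$$
\Gamma_s=\{x\in\Gamma:|x-y|\le2\varrho-s^{1/4}\},\qquad\underline M^\delta(s)=\inf_{x\in\Gamma_s}a(0,x)M^\delta(s,x).
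$$
The sets $\Gamma_s$ shrink as $s$ grows, so $\underline M^\delta$ is nondecreasing. By (13), for some $t_0>0$,
$$
\underline M^\delta(s)\ge c\log\frac s{2\delta},\qquad2\delta\le s\le t_0. \tag{19}
$$

Fix $0<c_1<c_*$. We claim that for some integer $k\ge2\vee\varrho^{-4}$,
$$
a(0,x)\,s\,u^\delta(s,x)\ge c_1\underline M^\delta(s/k)^{2/3},\qquad k^2\delta\le s\le1/k,\quad x\in\Gamma_s . \tag{20}
$$
Suppose not. For each large $k=n$ choose $(\delta_n,t_n,x_n)$ violating (20). Along a subsequence this is a zoom. By (19), $N_n=\underline M^{\delta_n}(t_n/n)\to\infty$.

For bounded $z$ with $z_1=0$ and large $n$, the point $x_n+\sqrt{t_n}\Sigma z$ lies in $\Gamma_{t_n/n}$, because $\sqrt{t_n}=o(t_n^{1/4})$. Hence $\int_0^{1/n}u_n(s,z)\,ds\ge(1-o(1))N_n$ locally uniformly in such $z$. Lemma 4 therefore applies to
$$
\varphi_n(t,z)=\frac{u_n(t,z)\mathbf 1_{\{t\le1/n\}}}{N_n\vee\int_0^{1/n}u_n(s,z)\,ds}\le\frac{u_n(t,z)}{N_n}.
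$$
By (11), the hypothesis of Lemma 5, part 2, holds. Its conclusion contradicts $c_1<c_*$. This proves (20).

Put $\mu(s)=\underline M^\delta(\delta e^s)$ and $b=\log k$. Integrating (20) and taking the infimum gives
$$
\mu(s')\ge\mu(s)+c_1\int_s^{s'}\mu(r-b)^{2/3}\,dr,\qquad2b\le s\le s'\le\log\frac1{k\delta}. \tag{21}
$$
Let $0<c_2<c_1$ and $\psi(s)=(c_2s/3)^3$. Choose $s_1\ge b$ such that $\psi'(s)\le c_1\psi(s-b)^{2/3}$ for $s\ge s_1$. By (19) there is an $s_2\ge2b$ such that $\mu(s_2-b)\ge\psi(s_1)$ for all small $\delta$.

By monotonicity, $\mu(s_2+s)\ge\psi(s_1+s)$ for $s\in[-b,0]$. Inequality (21) extends this bound, in steps of length $b$, as long as $s_2+s\le\log(1/(k\delta))$. Thus for each fixed $t\le1/k$,
$$
\liminf_{\delta\downarrow0}\frac{\underline M^\delta(t)}{\log^3(1/\delta)}\ge\Big(\frac{c_2}3\Big)^3. \tag{22}
$$
We have $y\in\Gamma_t$, and $M^\delta(\cdot,y)$ is nondecreasing. The same lower bound therefore holds for $a(0,y)M^\delta(t,y)$ at every $t>0$. Let $c_1,c_2\uparrow c_*$. ∎

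*Proof of Theorem 5.1, part 1.* Apply (11) to $M^\delta$. Proposition 5.1, the global bound (12) and dominated convergence give, on $(0,H)\times D_-$,
$$
\frac{M^\delta(t,x)}{\log^3(1/\delta)}\longrightarrow\kappa\,\mathbb E_x\Big[\frac{\mathbf 1_{\{\tau_+\le t\}}}{a(0,X_{\tau_+})}\Big].
$$
We used that $\tau_+$ has no atoms at finite times, which follows from (F1). The functions on the left are caloric and uniformly bounded, so their time derivatives converge as well. Since $\partial_tM^\delta=u^\delta$ and $a(0,\cdot)=\mathrm{Vol}(T,\cdot)$, this gives the stated limit for both choices of $g$.

The limiting derivative is a nonnegative caloric function. If it vanished at $(T,x)$, (F2) would make it vanish at $(t,x)$ for all $t<T$. This contradicts $\mathbb P_x(\tau_+<T)>0$. ∎

In the Bachelier model the limit is explicit, and we can also start at the limit price.

**Corollary 5.1.** *Let $\hat p=2$, $\bar S=\bar S_0+\sigma W$ with $\sigma>0$, $\mathrm{Vol}\equiv v$ and $KvT<1$. As $\delta\downarrow0$,*
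$$
V^\delta(T)\sim\begin{cases}\dfrac{\ell-\bar S_0}{\sigma\sqrt{2\pi T^3}}\,\exp\Big(-\dfrac{(\ell-\bar S_0)^2}{2\sigma^2T}\Big)\,\dfrac{\log^3(1/\delta)}{72\pi v},&\bar S_0<\ell,\\[3mm] \dfrac{\log^2(1/\delta)}{24\pi vT},&\bar S_0=\ell.\end{cases}
$$
*For $\bar S_0>\ell$ the value stays bounded.*

*Proof.* Only the case $\bar S_0=\ell$ remains. By Brownian scaling, $t\,u^\delta(t,\ell)$ depends only on $t/\delta$, so we may evaluate it at a small fixed $t$. Estimate (18) with $\bar\kappa\le\kappa$ bounds it from above, and (20) with (22) bounds it from below. Together they give
$$
v\,t\,u^\delta(t,\ell)\sim c_*\kappa^{2/3}\log^2(t/\delta)\qquad\text{as }t/\delta\to\infty .
$$
Finally, $c_*\kappa^{2/3}=3\kappa=1/(24\pi)$. ∎

**Remark.** Taking $v=1$, $\delta=1$ and $g=\overline g$ gives a statement about large times. The bounded solution of $u_t=\frac12u_{xx}-\mathbf 1_{\{x\ge0\}}u^2$ with initial value $\mathbf 1_{\{x\ge0\}}$ satisfies $u(t,0)\sim\log^2t/(24\pi t)$ as $t\to\infty$.

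## 6 Conclusion

For persistent nondegenerate diffusions, the final window of [2] is unnecessary when $\hat p<2$. The order then has an optimal strategy that trades only at or above the limit price and finishes exactly when the closing price is acceptable. When $\hat p\ge2$, removing the window makes the order either infeasible or a stop-loss order. In the quadratic case, with persistence exponent $1/2$ and constant volume, the price model enters the leading term of the divergent cost only through the first passage density.

Three questions remain. Outside the diffusion setting, we have proved finiteness only for almost every terminal time. For $\hat p>2$ we have found the order of the divergence but not its constant. Finally, as in [2], the limit is imposed on the unaffected price. A limit on the price that includes the trader's own impact would make $I$ depend on the control, and would destroy the homogeneity used throughout.
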